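# Adaptive estimation of a negative conditional extreme-value index under random right-censoring: a factor-two threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a response and a censoring time whose conditional distributions have negative extreme-value indices and a common unknown right endpoint, which is a $\beta$-Hölder function of the covariate. Stupfler (2016) obtained rates of convergence for a local moment estimator tuned with $\beta$ and a second-order parameter. We determine when these rates can be reached without knowing either quantity, uniformly over second-order classes and up to subpolynomial factors. Assume that the indices have a known Hölder exponent $\alpha\le 1$ and that $\beta\in[\beta_-,\beta_+]\subset(0,\alpha]$. If $\beta_+\le2\beta_-$, a single estimator improves on each of these rates by a power of the sample size. If $\beta_+>2\beta_-$, any estimator attaining them at regularity $\beta_+$ has no polynomial rate on certain classes of regularity $\beta_-$. When the index of the observed minimum lies in $(-2,-1/2]$, we also characterize the simultaneously attainable exponents, among those below an explicit bound related to endpoint estimation.

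**AMS Subject Classifications:** 62C20, 62G05, 62G20, 62G32, 62N02.

**Keywords:** Extreme-value index, random covariate, random right-censoring, conditional endpoint, adaptation, lower bound.

## 1 Introduction

When a distribution has a negative extreme-value index, its support is bounded above, and the index describes how fast probability vanishes at the boundary; see de Haan and Ferreira [9]. If the boundary moves with a covariate, a scarcity of observations near the top of the sample has two possible causes: the tail may be thin, or the boundary may often be lower than it appears to be. This paper is about how well the two can be told apart.

The estimation of an extreme-value index from right-censored data was studied by Einmahl *et al.* [8]. Covariates were brought in by Ndao *et al.* [15] for heavy tails; see also Bladt and Henningsen [2] on censored heteroscedastic extremes. Without censoring, Daouia *et al.* [6] and Stupfler [18] handled conditional indices of any sign, and Stupfler [19] did so under censoring. In the Weibull domain of attraction, with a $d$-dimensional covariate and a $\beta$-Hölder endpoint, the optimally tuned estimator of [19] has an error of order $n^{-r_S}$, up to subpolynomial factors, where

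$$
r_S=\frac{\beta|\rho|}{\beta+(d+2\beta)|\rho|+d|\gamma_T|}. \tag{1}
$$

Here $\gamma_T$ is the index of the observed minimum and $\rho$ is a second-order parameter. The tuning depends on $\beta$ and $\rho$, so a data-driven rule is used in the numerical part of [19]. One may ask whether such a rule, or any other estimator, can achieve (1).

Known results suggest that it can. Without covariates, the best rates were found by Hall and Welsh [11] and Drees [7], and Carpentier and Kim [5] and Boucheron and Thomas [3] showed that, for heavy tails, not knowing $\rho$ only costs a power of $\log\log n$. The estimation of a conditional endpoint was examined by Hall and Van Keilegom [10], among others, and Jirak *et al.* [12] adapted to its smoothness and to the tail exponent at a logarithmic cost at most. We are not aware of a lower bound for joint adaptation to $\rho$ and $\beta$.

We show that the answer depends on the range $[\beta_-,\beta_+]$ of possible values of $\beta$. Over the classes of Section 2, the exponents (1) are simultaneously attainable **if and only if $\beta_+\le2\beta_-$**. In that case they can all be strictly improved at once. Otherwise, insisting on them at regularity $\beta_+$ rules out every polynomial rate on certain classes of regularity $\beta_-$. For $-2<\gamma_T\le-1/2$, we describe the exact trade-off between classes, for exponents below an explicit bound. Throughout, the Hölder exponent of the indices is known and at least $\beta_+$. As in [5, 11], our statements are uniform over classes defined by inequalities, and they make no claim about the best rate at one fixed distribution.

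Several ingredients have precedents. Close pairs of design points govern variance estimation in rough regression models; see Shen *et al.* [17] and Aronow and Lopatto [1]. Comparing classes two at a time goes back to Lepski [14] and Cai and Low [4]. A factor two in smoothness also appears, for a different reason, in the confidence sets of Robins and van der Vaart [16]. Our estimating equation uses the inversion of mixtures of truncated powers by fractional differentiation, as in Williamson [20].

Section 2 defines the classes and Section 3 constructs the estimators. The results are stated in Section 4 and proved in Section 5.

## 2 Framework

Let $(X,Y,C)$ take values in $[0,1]^d\times(0,\infty)^2$, let $\|\cdot\|$ be the supremum norm, and fix $x_0\in(0,1)^d$. Given $X=x$, the variables $Y$ and $C$ are independent and absolutely continuous, with hazard rates $\lambda_Y(\cdot|x)$, $\lambda_C(\cdot|x)$ and a common finite right endpoint $g(x)$. The data are $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathbb I_{\{Y\le C\}}$. We write $\overline F_T(\cdot|x)$ for the conditional survival function of $T$, and call $g(X)-T$ the *depth* of an observation.

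Fix $\alpha\in(0,1]$ and let $\Theta_0=(0,\infty)\times(0,1]\times(0,\alpha]$. For $\theta=(\kappa,b,\beta)\in\Theta_0$ and $L\ge1$, the class $\mathcal P(\theta,L)$ consists of the distributions satisfying the following conditions.

$(C_1)$ $X$ has a density $f_X$ with values in $[1/L,L]$, and $|g(x)-g(x')|\le L\|x-x'\|^\beta$.

$(C_2)$ There are functions $\kappa_Y,\kappa_C$ with values in $[1/L,L]$, $\alpha$-Hölder with constant $L$, whose sum $\kappa_T$ satisfies $\kappa_T(x_0)\le\kappa$, and such that for every $x$, $V\in\{Y,C\}$ and $0<t\le1/L$,

$$
|t\lambda_V(g(x)-t|x)-\kappa_V(x)|\le Lt^b\quad\text{and}\quad \frac1L\le\frac{\overline F_T(g(x)-t|x)}{t^{\kappa_T(x)}}\le L.
$$

The conditional extreme-value indices are $\gamma_V=-1/\kappa_V$, $V\in\{Y,C,T\}$, and our target is $\gamma_Y(x_0)$. The classes increase with $\kappa$ and $L$, and decrease with $b$ and $\beta$.

Up to sign, the remainders in $(C_2)$ are the functions $b_Y(1/t|x)$ and $b_C(1/t|x)$ of [19]. They are assumed there to be regularly varying in $t$ and regular in $x$, whereas we only bound them. The parameters correspond through $\gamma_T=-1/\kappa$ and $\rho=b\gamma_T$. The range $b\le1$ is that of [19], where $\rho\ge\gamma_T$ by construction, and $\beta\le\alpha$ is the assumption under which (1) is derived. Formula (1) becomes

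$$
r_S(\theta)=\frac{b}{\kappa+2b+(1+b)d/\beta}.
$$

We say that an estimator $\widehat\gamma_n$ *attains the exponent $r$ at $\theta$* if, for every $L\ge1$ and $r'<r$,

$$
\sup_{P\in\mathcal P(\theta,L)}P\left(|\widehat\gamma_n-\gamma_Y(x_0)|>n^{-r'}\right)\to0\quad\text{as }n\to\infty.
$$

A positive function $r$ on $\Theta\subset\Theta_0$ is *attainable* if one estimator attains $r(\theta)$ at every $\theta\in\Theta$.

## 3 The estimators

Let $\phi$ be a nonzero, nonnegative, infinitely differentiable function supported in $[0,1]$. Its Riemann–Liouville integral of order $a\in\mathbb R$ is

$$
\phi_a(z)=\frac1{\Gamma(a+m)}\int_0^\infty t^{a+m-1}\phi^{(m)}(z-t)\,dt,
$$

where the choice of the nonnegative integer $m>-a$ is immaterial. If $Z$ has a density proportional to $(v-z)_+^{k-1}$ on $(0,\infty)$, then $\mathbb E\,\phi_{-k}(Z)=0$ for *every* $v>1$ (Lemma 2 below). To estimate $k$, it is thus enough to know a lower bound for the endpoint. An observation with a nearby covariate provides one.

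We first build an interval $I_n(b,\beta,\beta',L,\varepsilon)$, where $\beta'\le\beta$ and $\varepsilon\in(0,1)$. Set

$$
u=\varepsilon^{1/b}\quad\text{and}\quad h=\varepsilon^{1/\alpha}. \tag{2}
$$

Let $\ell^*$ and $\ell$ be the largest numbers of the form $2^{-j}h$ not exceeding $(u/L)^{1/\beta}$ and $(u/L)^{1/\beta'}$ respectively, so that $\ell\le\ell^*\le h$. Divide the cube with center $x_0$ and side $h$ into *coarse* cubes of side $\ell^*$, and these into *fine* cubes of side $\ell$.

For a cube $Q$, let $M(Q)$ be the largest $T_i$ with $i\le n/2$ and $X_i\in Q$. A fine cube $Q$, contained in the coarse cube $Q^*$, is *retained* if $M(Q)$ exists and $M(Q)\ge M(Q^*)-2u$. Let $\mathcal A$ be the union of the retained cubes, and put $M(x)=M(Q)$ for $x$ in a retained cube $Q$. With sums running over the $i>n/2$ such that $X_i\in\mathcal A$, define

$$
Z_i=3+\frac{T_i-M(X_i)}u,\qquad N=\sum_i\mathbb I_{\{Z_i>0\}},\qquad \tau=(\log n)^2\left(\varepsilon N+\frac1\varepsilon\right),
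$$

$$
\Psi(s)=\sum_i\phi_{-s}(Z_i),\qquad \Psi^*=\sum_i\delta_i\phi(Z_i).
$$

On the grid $\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,2L+1]$, let $\widehat\kappa_-$ be the first point at which $\Psi\le\tau$, and $\widehat\kappa_+$ the first point at which $\Psi<-\tau$. Then $I_n$ is the set of those $\gamma\in[-L,-1/L]$ for which

$$
-1/\gamma=kp\quad\text{with}\quad \widehat\kappa_--3L\varepsilon\le k\le\widehat\kappa_++3L\varepsilon\quad\text{and}\quad|\Psi^*-p\Psi(0)|\le\tau.
$$

If $\widehat\kappa_+$ does not exist or $\Psi(0)=0$, we take $I_n=[-L,-1/L]$. The factor $p$ is the correction for censoring used in [8, 19].

We next combine such intervals. Suppose that $L$, finitely many points $\theta_i=(\kappa_i,b_i,\beta_i)$ and target exponents $e_i>0$ are given. Whenever $b_i\le b_j$, including $i=j$, let

$$
I_{ij}=I_n\left(b_i,\beta_i,\beta_i\wedge\beta_j,L,n^{-(e_i\wedge e_j)}\right),
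$$

and call this interval *short* if its length is at most $n^{-(e_i\wedge e_j)}(\log n)^4$. The index $i$ is *accepted* if all the $I_{ij}$ are short and if the intervals having $i$ as one of their two indices have a nonempty intersection. The estimator $\widehat\gamma_n$ is the midpoint of this intersection for the first accepted index with the largest $e_i$. It equals $-1$ if no index is accepted.

## 4 Main results

### 4.1 Attainable exponents

Let $A=2+d/\alpha$ and

$$
r_1(\theta)=\frac b{\kappa+Ab},\qquad r_2(\theta)=\frac b{\kappa+d/\beta},\qquad r_3(\theta,\beta')=\frac{2b}{2\kappa+Ab+d/\beta'}.
$$

To interpret these quantities, take $\varepsilon=n^{-r}$ in (2) and consider the observations of depth at most $u$ whose covariates lie within $h$ of $x_0$. If $r<r_1$, there are many more than $\varepsilon^{-2}$ of them. If $r<r_2$, each coarse cube contains some. If $r<r_3$, many more than $\varepsilon^{-2}$ pairs of them share a fine cube.

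**Theorem 1.** *Let $\Theta\subset\Theta_0$ and $r:\Theta\to(0,\infty)$. Consider the condition*

$$
r(\theta)\le r_1(\theta)\quad\text{and}\quad r(\theta)\wedge r(\theta')\le r_3(\theta,\beta')\qquad\text{for all }\theta,\ \theta'=(\kappa',b',\beta')\in\Theta. \tag{3}
$$

1. *If (3) holds and $r\le r_2$ on $\Theta$, then $r$ is attainable.*
2. *If all the points of $\Theta$ have the same first coordinate $\kappa\in(1/2,2]$ and $r$ is attainable, then (3) holds.*

For a fixed $\kappa\in(1/2,2]$, condition (3) thus characterizes the attainable functions below $r_2$. We do not determine whether $r_2$ can be exceeded. If $Ab\beta\ge d$ on $\Theta$, however, then $r_1\le r_2$ and the characterization is complete.

For instance, let $d=\alpha=1$, $\theta=(2,1/3,1)$ and $\theta'=(2,1,1/3)$. The attainable pairs are exactly those with

$$
r(\theta)\le\tfrac19,\qquad r(\theta')\le\tfrac15,\qquad r(\theta)\wedge r(\theta')\le\tfrac1{12}.
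$$

An estimator attaining the best exponent $1/9$ on the first class therefore cannot exceed $1/12$ on the second, where $1/5$ is otherwise available.

Theorem 1 rests on two results. The first says that the interval of Section 3 is valid for rough endpoints and short for smooth ones.

**Proposition 1.** *Let $\theta\in\Theta_0$, $0<\beta'\le\beta$, $L\ge1$ and $0<r<r_1(\theta)\wedge r_2(\theta)\wedge r_3(\theta,\beta')$. Let $I_n=I_n(b,\beta,\beta',L,n^{-r})$.*

1. *For every $\kappa'>0$, $P(\gamma_Y(x_0)\in I_n)\to1$ uniformly over $\mathcal P((\kappa',b,\beta'),L)$.*
2. *The length of $I_n$ is at most $n^{-r}(\log n)^4$ with probability tending to $1$, uniformly over $\mathcal P(\theta,L)$.*

The second is the lower bound.

**Proposition 2.** *Let $\theta=(\kappa,b,\beta)$ and $\theta'=(\kappa,b',\beta')$ belong to $\Theta_0$, with $d/\beta'\ge Ab$. Put*

$$
\overline\kappa=\kappa-(\kappa-2)_+\frac{b'}{1+b'}\quad\text{and}\quad\overline A=A-\mathbb I_{\{\kappa\le1/2\}}.
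$$

*If $r>2b/(2\overline\kappa+\overline Ab+d/\beta')$, there is $L$ such that every estimator satisfies*

$$
\liminf_{n\to\infty}\left[\sup_{P\in\mathcal P(\theta,L)}P\left(|\widehat\gamma_n-\gamma_Y(x_0)|>n^{-r}\right)+\sup_{P\in\mathcal P(\theta',L)}P\left(|\widehat\gamma_n-\gamma_Y(x_0)|>n^{-r}\right)\right]\ge1.
$$

The proof uses very simple members of the two classes. In the first supremum, the endpoint is the known constant $1$. In the second, when $\kappa\le2$, the conditional survival functions are exact powers of $g(x)-y$ on a fixed neighborhood of the endpoint.

### 4.2 The factor-two threshold

**Theorem 2.** *Let $0<\beta_-\le\beta_+\le\alpha$.*

1. *If $\beta_+\le2\beta_-$, there is an estimator which attains, at every $\theta\in\Theta_0$ with $\beta\in[\beta_-,\beta_+]$, the exponent*
$$
r^*(\theta)=r_1(\theta)\wedge r_2(\theta)\wedge r_3(\theta,\beta_-),
$$
*and $r^*(\theta)>r_S(\theta)$ at every such $\theta$.*

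2. *Assume that $\beta_+>2\beta_-$. Let $\kappa>0$ and $b'\in(0,1]$ satisfy*
$$
2(\kappa-2)_+\frac{b'}{1+b'}<\frac d{\beta_-}-\frac{2d}{\beta_+}. \tag{4}
$$
*An estimator which attains $r_S$ at $(\kappa,b,\beta_+)$ for arbitrarily small values of $b$ attains no positive exponent at $(\kappa,b',\beta_-)$.*

*In particular, for every $\kappa>0$, the function $r_S$ is attainable on $\{\kappa\}\times(0,1]\times[\beta_-,\beta_+]$ if and only if $\beta_+\le2\beta_-$.*

Condition (4) holds for every $b'$ if $\kappa\le2$, and for all small $b'$ otherwise. Since part 2 covers all estimators, it covers every data-driven choice of the bandwidth and of the number of order statistics in [19].

The factor two has a simple explanation. For small $b$, reaching $r_S$ at regularity $\beta_+$ requires working at a depth $u$ with $nu^{\kappa+d/\beta_+}\approx1$. Oscillations of size $u$ in a $\beta_-$-Hölder endpoint show up in pairs of observations at that depth whose covariates are within $u^{1/\beta_-}$ of each other. There are about $n^2u^{2\kappa+d/\beta_-}\approx u^{d/\beta_--2d/\beta_+}$ such pairs, and this tends to $0$ exactly when $\beta_+>2\beta_-$.

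The obstruction needs both parameters to be unknown. If $\beta$ is known, part 1 applies with $\beta_-=\beta_+$. If $(\kappa,b)$ is known, $r_S$ satisfies the assumptions of Theorem 1(1) over all $\beta\in(0,\alpha]$. On the other hand, two classes are enough to produce a conflict. For $d=\alpha=1$, one has $r_S=1/12$ at both $(2,1/3,1)$ and $(2,1,1/4)$, while (3) forces one of the two exponents to be at most $2/27$.

## 5 Proofs

The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters, and $n$ is assumed large. "With high probability" means with probability tending to $1$ uniformly over the class under consideration. We first deduce the theorems from the propositions.

**Lemma 1.** *In the construction of Section 3, assume that $e_i<r_1(\theta_i)\wedge r_2(\theta_i)$ and $e_i\wedge e_j<r_3(\theta_i,\beta_j)$ for all $i,j$. Then for each $j$, $|\widehat\gamma_n-\gamma_Y(x_0)|\le n^{-e_j}(\log n)^4$ with high probability over $\mathcal P(\theta_j,L)$.*

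**Proof of Lemma 1.** The assumptions for the pairs $(i,j)$ and $(i,i)$ give $e_i\wedge e_j<r_3(\theta_i,\beta_i\wedge\beta_j)$. By Proposition 1, with high probability, $I_{ij}$ contains $\gamma_Y(x_0)$ under both $\mathcal P(\theta_i,L)$ and $\mathcal P(\theta_j,L)$, and is short under the former.

Under $\mathcal P(\theta_j,L)$, the index $j$ is therefore accepted with high probability, and the selected index $i$ satisfies $e_i\ge e_j$. At least one of $I_{ij}$ and $I_{ji}$ is defined. It is short because its first index is accepted, and it contains both $\widehat\gamma_n$ and $\gamma_Y(x_0)$. ∎

**Proof of Theorem 1.** *Part 1.* For $m\ge2$, let $\Theta_m$ be the set of $\theta\in\Theta$ for which $\kappa,b,\beta$ and $r(\theta)$ lie in $[1/m,m]$. Partition it into finitely many pieces on which $(\theta,r(\theta))$ varies by at most $\zeta$. On piece $i$, set

$$
\theta_i=(\sup\kappa,\inf b,\inf\beta)\quad\text{and}\quad e_i=(1-1/m)\inf r.
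$$

The functions $r_1,r_2,r_3$ are positive and uniformly continuous on compact sets, so Lemma 1 applies if $\zeta$ is small enough. Since $r\le r_1<1/2$, we may also assume that $e_i\ge r(\theta)-3/(4m)$ on piece $i$. Moreover $\mathcal P(\theta,m)\subset\mathcal P(\theta_i,m)$ on that piece.

Taking $L=m$, we obtain an estimator and an integer $n_m$ such that its error exceeds $n^{-r(\theta)+1/m}$ with probability at most $1/m$, for all $n\ge n_m$, $\theta\in\Theta_m$ and $P\in\mathcal P(\theta,m)$. Choose $(n_m)$ increasing and use the $m$th estimator when $n_m\le n<n_{m+1}$. Since $\Theta_m$ increases to $\Theta$, the resulting estimator attains $r$.

*Part 2.* The inequality $r\le r_1$ follows from a two-point argument in the spirit of [11]. Let $\varepsilon=n^{-e}$ with $e>r_1(\theta)$, define $u,h$ by (2), and put

$$
\varphi(z)=(1-\|z\|)_+\quad\text{and}\quad K(x)=\varphi((x-x_0)/h). \tag{5}
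$$

Let $X$ be uniform, and let $1-T$ be independent of $X$ with distribution function $t^\kappa$ on $[0,1]$. Split the hazard rate of $T$ at depth $t$ between $Y$ and $C$ in proportions $p$ and $1-p$, where either $p=1/2$ or

$$
p=1/2+\varepsilon K(x)(1-t/u)_+.
$$

The function $\varepsilon K$ is $\alpha$-Hölder with constant $1$, and $\varepsilon(1\wedge t/u)\le t^b$. Both models therefore belong to $\mathcal P(\theta,L)$ for a fixed $L$. They differ only in the conditional probability $p$ that $\delta=1$, so their chi-square divergence is $O(\varepsilon^2h^du^\kappa)=o(1/n)$. The laws of the two samples thus merge in total variation, while the values of $\gamma_Y(x_0)$ differ by an amount of order $\varepsilon$. Hence $r(\theta)\le e$, and so $r(\theta)\le r_1(\theta)$.

If $d/\beta'<Ab$, then $r_3(\theta,\beta')>r_1(\theta)$, and the second inequality in (3) follows from the first. Otherwise it follows from Proposition 2, in which $\overline\kappa=\kappa$ and $\overline A=A$. ∎

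**Proof of Theorem 2.** Since $r_3$ increases with $\beta'$, Theorem 1(1) shows that $r^*$ is attainable on $\{\theta\in\Theta_0:\beta\ge\beta_-\}$. As $\beta\le\alpha$,

$$
b/r_S(\theta)\ge\kappa+Ab+d/\beta.
$$

The right-hand side exceeds $b/r_1(\theta)$ and $b/r_2(\theta)$. When $\beta\le2\beta_-$, it also exceeds $b/r_3(\theta,\beta_-)=\kappa+Ab/2+d/(2\beta_-)$. This proves part 1.

For part 2, suppose that the estimator attains $r'>0$ at $(\kappa,b',\beta_-)$. For arbitrarily small $b$, Proposition 2 applies and yields

$$
r_S(\kappa,b,\beta_+)\wedge r'\le\frac{2b}{2\overline\kappa+\overline Ab+d/\beta_-}.
$$

Dividing by $b$ and letting $b\to0$ gives $2\overline\kappa+d/\beta_-\le2\kappa+2d/\beta_+$, which contradicts (4). ∎

The proof of Proposition 1 requires some elementary facts on fractional integrals.

**Lemma 2.** *One has $\phi_0=\phi$, and every $\phi_a$ vanishes on $(-\infty,0]$. Moreover,*

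$$
\int_0^\infty t^{k-1}\phi_a(z-t)\,dt=\Gamma(k)\phi_{a+k}(z)\quad\text{for }k>0, \tag{6}
$$

$$
\phi_a(z)=\frac1{\Gamma(a)}\int_0^1\phi(y)(z-y)^{a-1}dy\quad\text{for }z>1, \tag{7}
$$

*where $1/\Gamma$ is extended by $0$ at the nonpositive integers. In particular, $\phi_a(z)$ has the sign of $a$ if $a>-1$ and $z>1$. Finally, $|\phi_{-s}(z)|\lesssim1/(1+z)$ uniformly in $z\ge0$ and $0\le s\le2L+1$.*

**Proof of Lemma 2.** The first two assertions follow from the definition. Identity (6) follows from Fubini's theorem and the Beta integral, and (7) from $m$ integrations by parts. The sign is read from $1/\Gamma(a)=a/\Gamma(1+a)$. For the last bound, use (7) when $z\ge2$, and the definition with a fixed $m\ge2L+2$ when $z\le2$. ∎

**Proof of Proposition 1.** Write $\varepsilon=n^{-r}$, $\kappa_0=\kappa_T(x_0)$ and $p_0=\kappa_Y(x_0)/\kappa_0$. We have $\ell^*\asymp u^{1/\beta}$, $\ell\asymp u^{1/\beta'}$ and $\varepsilon^2h^d=\varepsilon^A$. The assumption on $r$ therefore means that

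$$
n\varepsilon^2h^du^\kappa,\qquad n(\ell^*)^du^\kappa,\qquad n^2\varepsilon^2h^d\ell^du^{2\kappa} \tag{8}
$$

all grow like positive powers of $n$. In Steps 1 to 3 we work over $\mathcal P((\kappa',b,\beta'),L)$, which contains $\mathcal P(\theta,L)$ when $\kappa'=\kappa$.

*Step 1: the first half of the sample.* For $x\in\mathcal A$, let $v(x)=3+(g(x)-M(x))/u$. An observation of depth $t$ at $x$ then has $Z=v(x)-t/u$. Since $g$ varies by at most $u$ on a fine cube, $M(x)\le g(x)+u$, so that $v(x)\ge2$.

By (8) and a union bound, with high probability every coarse cube contains a first-half observation of depth at most $1/(2L)$. On this event,

$$
uv(x)\le5u+1/(2L)+L(\ell^*)^{\beta'}\le1/L\qquad\text{for all }x\in\mathcal A.
$$

In Steps 2 and 3 we condition on a first half with this property.

*Step 2: expectations and deviations.* Integrating the hazard rates in $(C_2)$ gives

$$
\overline F_T(g(x)-t|x)=c(x)t^{\kappa_T(x)}(1+O(t^b)),\qquad 0<t\le1/L,
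$$

with $c(x)\in[1/L,L]$. Drop the argument $x$. The density of the depth, and its subdensity on $\{\delta=1\}$, are then

$$
f(t)=c\kappa_Tt^{\kappa_T-1}(1+O(t^b))\quad\text{and}\quad f^*(t)=c\kappa_Yt^{\kappa_T-1}(1+O(t^b)).
$$

Let $\pi(x)=P(Z>0|X=x)\asymp(uv)^{\kappa_T}$. By Lemma 2,

$$
\mathbb E[\phi_{-s}(Z)|X=x]=c\,\Gamma(\kappa_T+1)u^{\kappa_T}\phi_{\kappa_T-s}(v)+O\left(u^{\kappa_T+b}\int_0^v\frac{t^{\kappa_T+b-1}}{1+v-t}\,dt\right).
$$

Splitting at $v/2$ shows that the last integral is $O(v^{\kappa_T+b-1}\log(1+v))$. Since $b\le1$ and $2\le v\le1/u$, the remainder is $O(\varepsilon\pi(x)\log n)$. Because $|f^*(t)-p_0f(t)|\lesssim t^{\kappa_T-1}(t^b+\varepsilon)$, the same bound holds for $\mathbb E[(\delta-p_0)\phi(Z)|X=x]$.

Let $\mu$ be the conditional expectation of $N$, and set

$$
\psi(s)=\lceil n/2\rceil\int_{\mathcal A}c(x)\Gamma(\kappa_T(x)+1)u^{\kappa_T(x)}\phi_{\kappa_T(x)-s}(v(x))f_X(x)\,dx.
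$$

We have shown that $\Psi(s)-\psi(s)$ and $\Psi^*-p_0\Psi(0)$ have conditional expectations $O(\varepsilon\mu\log n)$.

The summands of $N$, $\Psi^*$ and $\Psi(s)$ are $O(\mathbb I_{\{Z_i>0\}})$. By Bernstein's inequality and a union bound over the $O(1/\varepsilon)$ grid points, with high probability all these sums are within $O(\sqrt{\mu\log n}+\log n)$ of their expectations. In particular $N+\log n\asymp\mu+\log n$, so that $\tau\asymp(\log n)^2(\varepsilon\mu+1/\varepsilon)$. As $\sqrt\mu\le\varepsilon\mu+1/\varepsilon$, we obtain with high probability

$$
|\Psi(s)-\psi(s)|\le\tau\ \text{ on the grid},\qquad|\Psi^*-p_0\Psi(0)|\le\tau. \tag{9}
$$

*Step 3: coverage.* The default interval always contains $\gamma_Y(x_0)$, so assume that it is not used. On $\mathcal A$ we have $|\kappa_T(x)-\kappa_0|\le2L\varepsilon$.

At a grid point $s\le\kappa_0-2L\varepsilon$, Lemma 2 gives $\psi(s)\ge0$, hence $\Psi(s)\ge-\tau$. Thus $\widehat\kappa_+>\kappa_0-2L\varepsilon$. At the first grid point $s\ge\kappa_0+2L\varepsilon$, we have $-1<\kappa_T(x)-s\le0$, hence $\psi(s)\le0$ and $\Psi(s)\le\tau$. Thus $\widehat\kappa_-\le\kappa_0+3L\varepsilon$. Together with (9) and $-1/\gamma_Y(x_0)=\kappa_0p_0$, this proves part 1.

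*Step 4: length.* Now let $P\in\mathcal P(\theta,L)$, so that $g$ varies by at most $u$ on each coarse cube. Call a cube *good* if it contains a first-half observation of depth at most $u$. For $\|x-x_0\|\le h$, such a depth has conditional probability of order $u^{\kappa_T(x)}\gtrsim u^\kappa$.

By (8), with high probability all the coarse cubes are good. Then $M(x)\ge g(x)-4u$ on $\mathcal A$, and so $2\le v(x)\le7$. Besides, a good fine cube $Q\subset Q^*$ is always retained, because $M(Q)\ge\sup_{Q^*}g-2u$. We claim that with high probability

$$
\operatorname{vol}(\mathcal A)\gtrsim h^d(1\wedge n\ell^du^\kappa).
$$

If $\beta'=\beta$, fine and coarse cubes coincide and all are good. If $\beta'<\beta$, the expected number of good fine cubes is at least of order $(h/\ell)^d\wedge nh^du^\kappa$, which tends to infinity. The events that two distinct cubes are good are negatively correlated, so the variance of this number is at most its mean. The claim follows from Chebyshev's inequality.

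Since $\mu\gtrsim nu^\kappa\operatorname{vol}(\mathcal A)$, (8) now gives $\varepsilon^2\mu\to\infty$, and hence $\tau\lesssim\varepsilon\mu(\log n)^2$. By (7) and the bounds on $v$,

$$
\frac{\psi(s)}{\kappa_0-s}\gtrsim\mu\quad\text{whenever}\quad0\le s\le\kappa_0+\tfrac12\ \text{ and }\ |s-\kappa_0|\ge\varepsilon(\log n)^3.
$$

For such $s$ we have $|\psi(s)|>2\tau$. By (9), both $\widehat\kappa_-$ and $\widehat\kappa_+$ exist and equal $\kappa_0+O(\varepsilon(\log n)^3)$. Likewise $\Psi(0)\gtrsim\mu$, so every $p$ allowed in the definition of $I_n$ equals $p_0+O(\varepsilon(\log n)^2)$. Part 2 follows. ∎

The last lemma measures the effect of lowering an endpoint. Let $\chi$ be a smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $k>0$, $0<3u\le w\le1/2$ and $s\in[0,u]$, define a distribution function on $[0,1]$ by

$$
G_s(t)=(t-s\chi(t/w))_+^k.
$$

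Its density $f_s$ is positive on $(s,1)$, and does not depend on $s$ on $[2w,1]$. Direct differentiation gives, for $w\le t\le1$,

$$
\frac{G_s(t)}{t^k}=1+O(s/w),\qquad\frac{f_s(t)}{kt^{k-1}}=1+O(s/w),\qquad|\partial_s\log f_s(t)|\lesssim\frac1w. \tag{10}
$$

**Lemma 3.** *Assume that $k\ne2$. Let $j=2$ if $k>1/2$, and $j=1$ otherwise. For $0\le s\le s+y\le u$,*

$$
\int\left|\frac{f_{s+y}}{f_s}-1\right|^jf_s\lesssim\omega(y):=w^k(y/w)^{k\wedge2}.
$$

**Proof of Lemma 3.** By scaling, the interval $(s,s+2y)$ contributes a constant times $y^k$. The constant is finite because $j(k-1)>-1$. On $(s+2y,2w)$, we have $|f_{s+y}(t)/f_s(t)-1|\lesssim y/(t-s)$ and $f_s(t)\lesssim(t-s)^{k-1}$. The integral is therefore at most of order

$$
y^k+y^j\int_{2y}^{2w}t^{k-1-j}dt\lesssim\omega(y).\qquad∎
$$

**Proof of Proposition 2.** By continuity, we can choose $e<r$ and $k\in(0,\kappa)$, with $k\ne2$ and with $k>1/2$ if $\kappa>1/2$, such that

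$$
e>\frac{2b}{2\overline k+\overline Ab+d/\beta'},\qquad\text{where }\ \overline k=k-(k-2)_+\frac{b'}{1+b'}.
$$

Let $\varepsilon=n^{-e}$, define $u,h$ by (2), and let $\ell=u^{1/\beta'}\le h$. Take $w=1/2$ if $k<2$, and $w=u^{1/(1+b')}$ if $k>2$. In both cases $u/w\to0$ and $\omega(u)=u^{\overline k}$. By the choice of $e$, and because $\ell^d\le\varepsilon^A\le\varepsilon^{\overline A}$,

$$
n^2\varepsilon^{\overline A}\ell^d\omega(u)^2\to0\quad\text{and}\quad n\ell^d\omega(u)\to0. \tag{11}
$$

In all the models below, $X$ is uniform, and $Y$ and $C$ both have conditional survival function $\overline F_T^{1/2}$. Then $\delta$ is a fair coin independent of $(X,T)$, and $\kappa_Y=\kappa_C=\kappa_T/2$. A model is thus specified by the conditional law of $D=1-T$.

*Step 1: rough endpoints.* With $\varphi$ and $K$ as in (5), let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,u]$ with intensity

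$$
\nu(dz,dy)=\varepsilon\ell^{-d}K(z)\,dz\,\frac{dy}y.
$$

Identify a point $\sigma=(z,y)$ with the function $\sigma(x)=y\varphi((x-z)/\ell)$, and let $\xi(x)=\sup_{\sigma\in\Pi}\sigma(x)$, an empty supremum being $0$. For every realization,

$$
0\le\xi\le u\quad\text{and}\quad|\xi(x)-\xi(x')|\le u\left(1\wedge\frac{\|x-x'\|}\ell\right)\le\|x-x'\|^{\beta'}.
$$

Let $Q_\xi$ be the model in which $D$ has distribution function $G_{\xi(x)}$ given $X=x$. Its endpoint is $1-\xi$.

We have $G_s(t)\asymp(t-s)^k$ on $(s,1)$. The quantity $(t-s)f_s(t)/G_s(t)$ equals $k$ for $t\le w$. For $t\ge w$ it equals $k+O(u/w)$ by (10), and $u/w\lesssim w^{b'}\lesssim(t-s)^{b'}$. Consequently $Q_\xi\in\mathcal P(\theta',L)$ for some $L$ independent of $n$ and $\xi$, with $\gamma_Y(x_0)=-2/k$.

*Step 2: a constant endpoint with a different index.* Let $P_0$ be the model in which $D$ has distribution function $\overline G_x(t)=\mathbb E\,G_{\xi(x)}(t)$ given $X=x$. For $s>0$,

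$$
H_x(s):=\mathbb P(\xi(x)\le s)=\exp\left(-\varepsilon\int K(x-\ell z)\log_+\frac{u\varphi(z)}s\,dz\right)>0,
$$

so the endpoint under $P_0$ is $1$. Furthermore $sH_x'(s)/H_x(s)=\varepsilon J_x(s)$, where

$$
J_x(s)=\int K(x-\ell z)\mathbb I_{\{u\varphi(z)>s\}}dz\quad\text{satisfies}\quad0\le J_x(0)-J_x(s)\lesssim1\wedge\frac su.
$$

For $t\le w$,

$$
\overline G_x(t)=\mathbb E(t-\xi(x))_+^k=kt^k\int_0^1(1-y)^{k-1}H_x(ty)\,dy.
$$

Hence $t\overline G_x'(t)/\overline G_x(t)-k$ is a weighted average of the numbers $\varepsilon J_x(ty)$, $0<y<1$. For $t\ge w$, the same quantity is $O(\varepsilon)$, by (10) and the bound $\mathbb E\,\xi(x)\le\int\sigma(x)\nu(d\sigma)\lesssim\varepsilon u$. On the whole of $(0,1)$, therefore,

$$
\left|\frac{t\overline G_x'(t)}{\overline G_x(t)}-k-\varepsilon J_x(0)\right|\lesssim\varepsilon\left(1\wedge\frac tu\right)\le t^b.
$$

Thus $\kappa_T(x)=k+\varepsilon J_x(0)\le\kappa$ under $P_0$. Integrating the last inequality from $\overline G_x(1)=1$ gives $\overline G_x(t)\asymp t^{\kappa_T(x)}$. Also,

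$$
\varepsilon|J_x(0)-J_{x'}(0)|\le2^d\varepsilon\left(1\wedge\frac{\|x-x'\|}h\right)\le2^d\|x-x'\|^\alpha.
$$

So $P_0\in\mathcal P(\theta,L)$ for a fixed $L$. Since $\ell\le h$, we have $J_{x_0}(0)\ge\int\varphi>0$. The values of $\gamma_Y(x_0)$ under $P_0$ and $Q_\xi$ thus differ by an amount of order $\varepsilon$, which exceeds $2n^{-r}$.

*Step 3: interpolation.* We show that $P_0^{\otimes n}$ and $\mathbb E\,Q_\xi^{\otimes n}$ merge in total variation. Under the first law each observation uses its own copy of $\xi$, while under the second they all share one copy.

Restrict $\nu$ to $\{y>y_0\}$, which makes it finite. This changes $\xi$ by at most $y_0$. By Lemma 3, both laws are recovered in total variation as $y_0\to0$ with $n$ fixed, so it suffices to find bounds that do not depend on $y_0$.

For $q\in[0,1]$, take independent Poisson processes $\Pi_0,\Pi_1,\dots,\Pi_n$, independent of the covariates, where $\Pi_0$ has intensity $q\nu$ and the others have intensity $(1-q)\nu$. Let $\mathcal F$ be the $\sigma$-field generated by these processes and the covariates, and put

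$$
s_i=\sup_{\sigma\in\Pi_0\cup\Pi_i}\sigma(X_i).
$$

Given $\mathcal F$, draw the $D_i$ independently with densities $f_{s_i}$. Under the resulting probability $\mathbb P_q$, the sample has law $P_0^{\otimes n}$ if $q=0$, and $\mathbb E\,Q_\xi^{\otimes n}$ if $q=1$.

For a Poisson process of finite intensity $q\nu$ and a bounded measurable functional $F$, differentiating the Poisson series gives

$$
\frac d{dq}\mathbb E\,F(\Pi)=\int\mathbb E[F(\Pi\cup\{\sigma\})-F(\Pi)]\,\nu(d\sigma);
$$

see Last and Penrose [13, Chapter 19]. Define

$$
\Delta_i(\sigma)=\frac{f_{s_i\vee\sigma(X_i)}(D_i)}{f_{s_i}(D_i)}-1,
$$

noting that $f_{s'}$ is absolutely continuous with respect to $f_s$ when $s'\ge s$. Adding $\sigma$ to $\Pi_0$ multiplies the conditional density of the sample by $\prod_i(1+\Delta_i(\sigma))$. Adding it to $\Pi_i$ multiplies this density by $1+\Delta_i(\sigma)$. We apply the differentiation formula to each of the $n+1$ processes. The terms linear in the $\Delta_i$ cancel, and for every event $B$ determined by the sample,

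$$
\frac d{dq}\mathbb P_q(B)=\mathbb E_q[\mathbb I_BU],\qquad U=\int\sum_{\substack{S\subset\{1,\dots,n\}\\|S|\ge2}}\ \prod_{i\in S}\Delta_i(\sigma)\,\nu(d\sigma).
$$

The total variation distance is therefore at most $\sup_q\mathbb E_q|U|$.

*Step 4: bounding $U$.* Given $\mathcal F$, the random functions $\Delta_i$ are independent and centered. By Lemma 3, for $\sigma=(z,y)$,

$$
\mathbb E_q\left[|\Delta_i(\sigma)|^j\,\big|\,\mathcal F\right]\lesssim\omega(y)\,\mathbb I_{\{\|X_i-z\|<\ell\}}. \tag{12}
$$

Note also that $\int_0^u\omega(y)\,dy/y\lesssim\omega(u)$.

Suppose that $k>1/2$. Products over distinct sets $S$ are then conditionally orthogonal. Apply the Cauchy–Schwarz inequality and (12) to each factor, and integrate over the independent $X_i$. For some constant $c_1$, this yields

$$
\mathbb E_qU^2\le\iint\mathbb I_{\{\|z-z'\|<2\ell\}}\sum_{m\ge2}\binom nm\left(c_1\ell^d\sqrt{\omega(y)\omega(y')}\right)^m\nu(d\sigma)\,\nu(d\sigma').
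$$

By the second part of (11), the sum is $O(n^2\ell^{2d}\omega(y)\omega(y'))$. Hence, by the first part,

$$
\mathbb E_qU^2\lesssim n^2\ell^{2d}\,\varepsilon^2(h/\ell)^d\,\omega(u)^2=n^2\varepsilon^A\ell^d\omega(u)^2\to0.
$$

If $k\le1/2$, the triangle inequality and (12) give in the same way

$$
\mathbb E_q|U|\lesssim\int\left(n\ell^d\omega(y)\right)^2\nu(d\sigma)\lesssim n^2\varepsilon^{A-1}\ell^d\omega(u)^2\to0.
$$

Both bounds are uniform in $q$ and $y_0$, so the total variation distance tends to $0$.

Finally, let $B=\{|\widehat\gamma_n+2/k|\le n^{-r}\}$. The estimation error exceeds $n^{-r}$ on $B$ under $P_0$, and on $B^c$ under every $Q_\xi$. The sum of the two suprema in the proposition is thus at least

$$
P_0^{\otimes n}(B)+\mathbb E\,Q_\xi^{\otimes n}(B^c)\ge1-o(1).\qquad∎
$$
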